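# Iterated Sequential Extensions of Sum-of-Squares Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We iterate Barbet's sequential extension on the convex function $p\mapsto\inf\{\lambda : p+\lambda e\in T\}$, where $T$ is a finitely generated preordering of real polynomials and $e\in T$. Every non-increasing transfinite family of lower semi-continuous convex functions from $[0,1]^k$ to $[0,+\infty]$ is obtained in this way, at the successor stages, on an affine family of quadratic polynomials. The number of variables, the number of generators and their degrees depend only on $k$. We also prove that every countable successor ordinal is the exact number of sequential closures needed to close some finitely generated preordering, in a fixed number of variables. Apart from limit ordinals, this answers for such preorderings a question of Cimprič, Marshall and Netzer.

**Keywords:** convex function, sequential closure, sum of squares, preordering.

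**AMS Classification:** 52A41, 14P10, 44A60, 54A20.

## 1 Iterated extensions

Let $\mathcal P=\mathbb R[X_1,\dots,X_N]$ carry its finest locally convex topology. A sequence converges in $\mathcal P$ iff it lies in a finite dimensional subspace and converges there. Sequentially closed sets are closed (see [3, Section 1]).

Let $F$ be a convex function on a convex subset of $\mathcal P$, set equal to $+\infty$ elsewhere. The extension introduced by Barbet [2] is
$$\widehat F(p)=\inf\{\liminf F(p_l): p_l\to p\}.$$
If $F$ is sequentially lower semi-continuous on a sequentially regular domain, then $\widehat F$ is sequentially lower semi-continuous on its own domain [2, Corollary 18]. In general the process can be repeated. We set $F_0=F$, $F_{\alpha+1}=\widehat{F_\alpha}$, and $F_\alpha=\inf_{\alpha'<\alpha}F_{\alpha'}$ at limit ordinals.

Likewise, for a convex cone $T$ we set $T^0=T$, let $T^{\alpha+1}$ be the set of limits of sequences of $T^\alpha$, and take unions at limit ordinals. The *order* of $T$ is the least $\alpha$ such that $T^\alpha=\overline T$. It is countable, because in each degree the closures of the sections of the $T^\alpha$ form an increasing family of closed subsets of a Euclidean space.

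**Proposition 1** *Let $T$ be a convex cone, $e\in T$ and $F(p)=\inf\{\lambda:p+\lambda e\in T\}$. Then $F_\alpha(p)=\inf\{\lambda:p+\lambda e\in T^\alpha\}$ for all $\alpha$. If some linear form is nonnegative on $T$ and positive at $e$, no $F_\alpha$ takes the value $-\infty$.*

PROOF. Assume the formula for $\alpha$. If $p+\lambda e=\lim h_l$ with $h_l\in T^\alpha$, then $F_\alpha(h_l-\lambda e)\le\lambda$, so $F_{\alpha+1}(p)\le\lambda$. If $p_l\to p$ and $\liminf F_\alpha(p_l)<\lambda$, then $p_l+\lambda e\in T^\alpha$ for infinitely many $l$, so $p+\lambda e\in T^{\alpha+1}$. Limit stages are immediate. A form $L$ as in the statement gives $F_\alpha\ge -L/L(e)$. $\square$

The *preordering* generated by $g_1,\dots,g_r$ consists of all finite sums of terms $p^2g_1^{i_1}\cdots g_r^{i_r}$ with $p\in\mathcal P$ and $i_j\in\{0,1\}$. For such a cone, $-F(p)$ is the sum-of-squares lower bound for $p/e$ under the constraints $g_j\ge0$.

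Arbitrary convex sets can need an arbitrarily large countable number of closures, by results of Nikodym and Klee (see [4]). Our aim is to find out what remains possible for these finitely described cones and functions. The answers are Theorems 9 and 10.

We use three classical facts.

**(F1)** If finitely many polynomial inequalities define a compact set, every polynomial which is strictly positive on that set belongs to the preordering they generate (Schmüdgen [10]).

**(F2)** A polynomial of degree at most $2n$ which is nonnegative on $[t,+\infty[$ is of the form $A+(y-t)B$, where $A,B$ are sums of squares and both terms have degree at most $2n$.

**(F3)** There are a probability measure $\gamma$ on $[1,+\infty[$ with finite moments and a constant $C$ such that $p(y)^2+p'(y)^2\le C\int p^2d\gamma$ for all $p\in\mathbb R[y]$ and $|y|\le1$.

For (F3), take the log-normal law translated by $1$. It is indeterminate, so its orthonormal polynomials $P_l$ have $\sum|P_l|^2$ locally bounded on $\mathbb C$ [1, Chapters 1 and 2]. The Cauchy–Schwarz inequality and Cauchy's estimate then give (F3).

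## 2 A family of preorderings

Fix $m\ge1$. We construct preorderings $T(\theta)$ whose generators depend polynomially on a real vector $\theta$. The digits of $\theta$ determine an infinite chain of lines. To represent certain polynomials, a multiplier will have to decrease from $1$ to $0$ along this chain, and the digits fix the degree at which this becomes possible.

Let $J=[0,1]^m\times[0,1]$, with points $\pi=(s,\sigma)$. Let $D=\{0,1\}\times\{0,1,2\}^{m+4}$. A letter $d=(d',d'')\in D$ is *active* if $d'=1$. We write $(\mathbf 1_d)$ for the canonical basis of $\mathbb R^D$ and define linear maps on $\mathbb R^D$ by
$$\varepsilon(x)=\sum_d x_d,\qquad \Phi_d(x)=x-\tfrac23\varepsilon(x)\mathbf 1_d,\qquad (c,r,b,\rho)(x)=\tfrac12\sum_dx_d\,d''\in\mathbb R^{m+1}\times\mathbb R^3 .$$
Put
$$S=\{x\ge0:\varepsilon(x)\le1\},\qquad S_d=\{x\in S:x_d\ge\tfrac23\varepsilon(x)\}.$$
Distinct sets $S_d$ meet only at $0$. The map $\Phi_d$ is invertible, divides $\varepsilon$ by $3$, and sends $S_d$ onto $\frac13S$.

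Consider the vector space
$$V=\{v=(X,Y_0,Y_1)\in\mathbb R^D\times\mathbb R^2:Y_0+Y_1=\varepsilon(X)\}.$$
Let $H_i=\{Y_i=0\}$ and $\Delta=-3Y_0Y_1$. Each hyperplane $H_i$ is parametrized by $X$. To each *type* $\tau=(i,d)\in\{0,1\}\times D$ we attach linear coordinates $(x,y)\in\mathbb R^D\times\mathbb R$ on $V$ by
$$X=x-\tfrac23y\mathbf 1_d,\qquad Y_i=\tfrac13y,\qquad Y_{1-i}=\varepsilon(x)-y .$$
Then $\Delta=y(y-\varepsilon(x))$. For fixed $x$, the value $y=0$ gives the point $x$ of $H_i$, and $y=\varepsilon(x)$ gives the point $\Phi_d(x)$ of $H_{1-i}$. We add one more type, $\infty$, which uses the coordinates of some fixed type $\tau_*$.

Set $\Omega_\infty=J\times\{0\}$. For $\tau=(i,d)$ let $\Omega_\tau$ be $J\times S_d$, with the extra condition $|\varepsilon(x)\pi-c(x)|^2\ge r(x)^2$ when $d$ is active. Let $T_\tau\subset\mathbb R[\pi,x,y]$ be the preordering generated by the inequalities defining $\Omega_\tau$, by $y-2$ and, when $d$ is active, by
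$$\big((\varepsilon(x)\sigma-b(x))^2+\varepsilon(x)\rho(x)+\varepsilon(x)^3\big)\,y-\varepsilon(x)^2 .$$
At each $(\pi,x)\in\Omega_\tau$ these generators define a half-line $y\ge t_\tau(\pi,x)$. Here $t_\tau\ge2$, and $t_\tau$ is continuous where $x\ne0$. By (F1), $\Delta=y\,((y-2)+(2-\varepsilon))$ belongs to $T_\tau$.

For $\theta\in\mathbb R^D$, let $o^0$ be the point $\theta$ of $H_0$. Let $\mathcal P$ be the polynomial ring in $\pi$, in coordinates of $v\in V$, in a variable $\zeta$, and in one variable $z_\tau$ for each type. Let $I$ be the ideal generated by
$$z_\tau z_{\tau'}\ (\tau\ne\tau'),\qquad z_\tau(z_\tau-\Delta),\qquad \zeta z_\tau,\qquad\text{the components of }\zeta(v-o^0).$$
We put
$$g=\zeta+\sum_\tau z_\tau,\qquad f=(\zeta+1)^2+2\sum_{\tau\ne\infty}z_\tau .$$
The preordering $T=T(\theta)$ is generated by:

- the generators of $I$ and their opposites;
- the inequalities defining $J$;
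- the polynomial $g$;
- the products of each $z_\tau$ with the square-free products of generators of $T_\tau$, including the empty product.

Thus $I\subset T$, $z_\tau T_\tau\subset T$ and $f\in T$. The quotient map onto $A=\mathcal P/I$ has a linear section, so the cones $T^\alpha$ may be computed in $A$. We do so from now on.

For fixed $\pi$, the zero set of $I$ consists of the *free sheet* ($z=0$, $\zeta=0$), one *sheet* for each type ($z_\tau=\Delta$, with $\zeta$ and the other $z_{\tau'}$ zero), and the *axis* ($v=o^0$, $z=0$). The sheets are copies of $V$ glued along $H_0\cup H_1$. Each $h\in A$ has a unique expression
$$h=h^0(\pi,v)+\zeta h^1(\pi,\zeta)+\sum_\tau z_\tau h_\tau(\pi,x,y).$$
Equivalently, $h$ is a family of polynomials on the sheets and on the axis which agree where these meet.

A *ray over $\pi$* is a half-line $\{x\}\times[t_\tau(\pi,x),+\infty[$ in the sheet $\tau$, where $(\pi,x)\in\Omega_\tau$. On a ray all generators of $T$ are nonnegative, and $g=\Delta\ge2$. Hence, over a fixed $\pi\in J$, every $h\in T$ can be written
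$$h=|P|^2+g|p|^2+h', \tag{1}$$
where $P,p$ are finite vectors with entries in $A$, and $h'$ vanishes on the free sheet and on the axis and is nonnegative on the rays.

For $n\ge1$ let $B_n$ be the space of $h\in A$ such that
$$\deg_vh^0\le2n,\qquad \deg_\zeta h^1\le2n-1,\qquad \deg_yh_\tau\le2n-2 .$$
The degrees in $\pi$, and those of the $h_\tau$ in $x$, are unrestricted. The $B_n$ exhaust $A$. For $h\in B_n$ there is $M>0$ such that
$$|h|\le My^{2n}\quad\text{on all rays over all }\pi\in J. \tag{2}$$

We now choose $\theta$. To a word $(d_j)_{j\ge0}$ in $D$ we associate
$$x^j=2\sum_{l\ge j}3^{-l-1}\mathbf 1_{d_l},\qquad \theta=x^0,\qquad \tau_j=(j\bmod2,\,d_j).$$
Then $\varepsilon(x^j)=3^{-j}$, $x^j\in S_{d_j}$ and $\Phi_{d_j}(x^j)=x^{j+1}$. Let $o^j$ be the point $x^j$ of $H_{j\bmod 2}$. The line $x=x^j$ in the sheet $\tau_j$ passes through $o^j$ at $y=0$ and through $o^{j+1}$ at $y=3^{-j}$. Moreover $o^j\to0$.

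The vector $(c_j,r_j,b_j,\rho_j)=3^j(c,r,b,\rho)(x^j)$ has ternary digits $d''_j,d''_{j+1},\dots$. When $(\pi,x^j)\in\Omega_{\tau_j}$, the ray on the above line starts at $t_j(\pi)$, where $t_j=2$ if $d_j$ is inactive, and otherwise
$$t_j(\pi)=\max\Big(2,\ \big((\sigma-b_j)^2+\rho_j+3^{-j}\big)^{-1}\Big).$$

**Proposition 2** *Let $E$ be a proper closed subset of $J$, and let $\sigma_4,\sigma_5,\dots$ be a nonempty finite or infinite sequence in $[0,1]$. There is a word such that:*

*(i) $\pi\in E$ iff $(\pi,x^j)\in\Omega_{\tau_j}$ for all $j$;*

*(ii) $\sum_j3^{-j}t_j(s,\sigma_i)^i=+\infty$ for all $s$ and $i$;*

*(iii) for each $n\ge 1$, the series $\sum_j3^{-j}t_j^{2n}$ converges locally uniformly on the set $J_n=\{(s,\sigma)\in J:\sigma\ne\sigma_i\text{ for }i<4n\}$.*

PROOF. Cover $J\setminus E$ by a sequence of closed balls $K_l$, centred in $J$ and of radius less than $1/2$, whose concentric doubles miss $E$. Let $(i_l)$ take each index $i$ infinitely often. The active letters are placed at positions $j_1<j_2<\cdots$.

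Suppose $j=j_l$ is fixed, and put $i=i_l$. We require that the open ball of centre $c_j$ and radius $r_j$ contain $K_l$, that its closure miss $E$, and that
$$(b_j-\sigma_i)^2<3^{-j/i},\qquad \tfrac123^{-j/i}<\rho_j<3^{-j/i}.$$
These conditions define a nonempty open subset of $[0,1]^{m+4}$. A suitable finite block of digits therefore enforces them, whatever digits follow. We place $j_{l+1}$ after this block.

Property (i) is clear. At $j=j_l$ we have $t_j(s,\sigma_i)\ge3^{j/i-1}$, which gives (ii). We also have $t_j\le2\cdot3^{j/i}$ everywhere, so the terms of (iii) with $i\ge4n$ are at most $4^n3^{-j/2}$. For each of the finitely many $i<4n$, the corresponding $b_j$ tend to $\sigma_i$. The corresponding $t_j$ are thus locally uniformly bounded on $J_n$. $\square$

Let $(Z_\alpha)_{\alpha<\omega_1}$ be a non-increasing family of closed, possibly empty, subsets of $[0,1]^m$. It is constant from some countable ordinal $\beta$ on. Identify the ordinal interval $O=[1,\omega^\beta+1]$ with a homeomorphic compact subset of $[0,1]$. The *rank* of a point of $O$ is its Cantor–Bendixson rank. For $\alpha\le\beta$, the point $\omega^\alpha$ has rank $\alpha$, and all smaller points have smaller rank. The set
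$$E=\{(s,\sigma)\in[0,1]^m\times O:\ s\in Z_\alpha\text{ whenever }\omega^\alpha<\sigma\}$$
is a proper closed subset of $J$. We enumerate $[1,\omega^\beta]$ as $\sigma_4,\sigma_5,\dots$ and take the vector $\theta$ given by Proposition 2. Note that $J_1=J$.

## 3 Sequential closures

We keep this choice of $T=T(\theta)$ and estimate $T^\alpha$ from both sides. The first estimate uses linear forms which are defined only on some of the spaces $B_n$.

**Proposition 3** *Let $a\in\mathbb R[s]$ and $f+a\in T^\alpha$. Then $a(s)\ge0$ at every $s\in[0,1]^m$ which belongs to $Z_{\alpha'}$ for all $\alpha'<\alpha$.*

PROOF. Fix $R\ge2$. For $\pi\in E$ we define positive measures over $\pi$ as follows.

- On the axis, $g\nu$ is the image of $2CR^{-2}\gamma$ under $y\mapsto\zeta=Ry$.
- On the $j$-th ray of the chain, $g\nu_j$ is the image of $2C3^{-j}R^{-1}\gamma$ under $y\mapsto Rt_j(\pi)y$.
- On the ray of type $\infty$, $g\nu_\infty$ is the image of $2C\gamma$ under $y\mapsto Ry$.

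Let $o^-$ be the point $\zeta=-1$ of the axis. There $g=-1$ and $f=0$. For $p\in A$, (F3) applied on each line gives
$$p(o^-)^2\le2p(o^0)^2+\int gp^2d\nu,\qquad 2p(0)^2\le\int gp^2d\nu_\infty,$$
$$2p(o^j)^2\le2p(o^{j+1})^2+\int gp^2d\nu_j .$$
Let $L^l$ denote integration against $\delta_{o^-}+\nu+\nu_\infty+\sum_{j<l}\nu_j$. Adding these inequalities we get
$$L^l(gp^2)\ge2p(0)^2-2p(o^l)^2,$$
and the right side tends to $0$. By (1), $\liminf_l L^l(h)\ge0$ for all $h\in T$.

For $h\in B_n$, (2) shows that $\int h\,d\nu_j$ is continuous in $\pi\in E$ and is $O(3^{-j}t_j^{2n})$. By Proposition 2 (iii), $L_\pi(h)=\lim_lL^l(h)$ exists and is continuous on $E\cap J_n$.

We claim that $L_\pi\ge0$ on $T^\alpha\cap B_n$ whenever $\pi=(s,\sigma)\in E\cap J_n$ and $\sigma$ has rank at least $\alpha$. We use induction on $\alpha$, for all $n$ at once. The case $\alpha=0$ was just proved, and limit stages are immediate.

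Suppose $\sigma$ has rank at least $\alpha+1$, and let $h\in B_n$ be the limit of a sequence of $T^\alpha$. This sequence lies in a finite dimensional subspace of some $B_{n'}$. There is a strictly increasing sequence of ordinals $\sigma'\to\sigma$, each of rank at least $\alpha$. The points $(s,\sigma')$ are in $E$, and all but finitely many are in $J_{n'}$. For these, $L_{(s,\sigma')}(h)\ge0$. Continuity on $E\cap J_n$ gives $L_\pi(h)\ge0$, which proves the claim.

Now let $s$ be as in the statement, and note that $f+a\in B_1$. If $\alpha\le\beta$, apply the claim at $\pi=(s,\omega^\alpha)$. If $\alpha>\beta$, take $\pi=(s,\omega^\beta+1)$. This point is in $E$ and in every $J_n$, so $L_\pi$ is defined on $A$ and is nonnegative on $\overline T$.

In both cases $L_\pi(f+a)\ge0$. From the definition of the measures, $L_\pi(f+a)=a(s)+O(1/R)$. We let $R\to+\infty$. $\square$

For the opposite estimate we work over one $\pi$ at a time. For $h\in B_n$, let $\|h\|_\pi$ be the largest absolute value of a coefficient of $h^0(\pi,\cdot)$, of $h^1(\pi,\cdot)$, or of some $h_\tau(\pi,x,\cdot)$ with $(\pi,x)\in\Omega_\tau$. Since the $\Omega_\tau$ are compact, $\|h\|_\pi$ is upper semi-continuous in $\pi$. We say that $h$ is *$n$-approximable at $\pi$* if
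$$\inf\{\|h-h'\|_\pi:h'\in T\cap B_n\}=0 .$$

We shall use *polynomial partitions of unity*. Take a finite open cover of a compact subset $K$ of $J$ (or of $S$). By the Weierstrass theorem there are polynomials with sum $1$, strictly positive on $J$ (or on $S$), each as small as we wish on the part of $K$ outside its open set. By (F1) they belong to $T$ (or to every $T_\tau$).

**Proposition 4** *There is $q_n\in T\cap B_n$ such that $h+\eta q_n\in T$ for all $\eta>0$ whenever $h\in B_n$ is $n$-approximable at every $\pi\in J$.*

PROOF. Write the elements of $B_n$ as $\sum h_\mu\mu$, where $\mu$ runs through the finitely many permitted monomials in $v$, powers of $\zeta$ and products $z_\tau y^i$. The coefficients $h_\mu$ are polynomials in $\pi$, or in $(\pi,x)$.

For each $\mu$ there is $\mu^+\in B_n$ such that $\mu^+\pm\mu$ are squares, or $z_\tau$ times squares. To find it, split the monomial into two factors of at most half the permitted degree, and take half the sum of their squares. Put $q_n=\sum\mu^+$. If $\|h\|_\pi<1$ for all $\pi$, then (F1) and the identity
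$$2(\mu^++h_\mu\mu)=(1+h_\mu)(\mu^++\mu)+(1-h_\mu)(\mu^+-\mu)$$
show that $h+q_n\in T$.

Now let $h$ be $n$-approximable everywhere. Upper semi-continuity and a polynomial partition of unity on $J$ give $h'\in T\cap B_n$ with $\|h-h'\|_\pi<\eta$ for all $\pi$. We apply the above to $(h-h')/\eta$. $\square$

Let $\mathcal R$ be a finite set of rays over $\pi$. An *$\mathcal R$-representation* of $h$ is a pair $(P,p)$ of finite vectors over $A$ such that, over $\pi$, the difference $h-|P|^2-g|p|^2$ vanishes on the free sheet and on the axis and is nonnegative on the rays of $\mathcal R$. Let $Q(\pi)$ be the set of $h$ which have an $\mathcal R$-representation for every such $\mathcal R$.

**Proposition 5** *Let $\pi\in J$.*

*(i) $\overline T\subset Q(\pi)$.*

*(ii) For $h\in Q(\pi)$, the representations can be chosen so that the restriction of $P$ to the free sheet is a vector $P^0$ independent of $\mathcal R$, up to additional zero entries.*

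*(iii) $f+\lambda\in Q(\pi)$ for all $\lambda\ge-1$.*

PROOF. Let $(P,p)$ be an $\mathcal R$-representation of $h\in B_n$. Then $|P|^2=h$ on the free sheet. Also $|P|^2+g|p|^2\le h$, with $g>0$, on the positive half of the axis and on the rays of $\mathcal R$.

Only the restrictions of $P$ and $p$ to the lines carrying these half-lines matter, together with the restriction of $P$ to the free sheet. They have degree at most $n$. They therefore lie in fixed finite dimensional spaces of restrictions of elements of $A$. After orthogonal transformations, the number of entries is bounded. The inequalities then bound the entries when $h$ ranges over a bounded subset of a finite dimensional space.

By extracting subsequences, we see that the set of $h$ having an $\mathcal R$-representation is sequentially closed. It contains $T$ by (1). This proves (i).

For fixed $h\in Q(\pi)$, the same argument shows that the tensors $\sum_iP^0_i\otimes P^0_i$ arising from $\mathcal R$-representations form a nonempty compact set. These sets decrease as $\mathcal R$ increases, so they have a common point. Two vectors with the same tensor differ by an orthogonal transformation, after adding zero entries. This proves (ii).

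For $N^0,N^1\in\mathbb R[x]$, consider on the sheet $\tau=(i,d)$ the polynomial
$$u=\varepsilon(x)N^i(x)+y\Big(\tfrac13N^{1-i}(\Phi_dx)-N^i(x)\Big). \tag{3}$$
Whatever $\tau$ is, it equals $\varepsilon N^0$ on $H_0$ and $\varepsilon N^1$ on $H_1$. Use the polynomial of type $\tau_*$ on the free sheet and on the sheet $\infty$, and the constant $N^0(\theta)$ on the axis. This defines $u\in A$.

By interpolation, choose $N^0,N^1$ vanishing at $0$, with $\varepsilon N^i=1$ at $\theta$ and at the nonzero points where the lines of $\mathcal R$ meet $H_i$. Then $u=0$ on the lines with $x=0$, while $u=1$ on the axis and on the other lines of $\mathcal R$. So $P=(\zeta,\sqrt{1+\lambda})$ and $p=\sqrt2\,u$ form an $\mathcal R$-representation of $f+\lambda$. $\square$

The next proposition is the main step. Fix $h\in B_n$ and $M$ as in (2). For $w\in\mathbb R[y]$ with nonnegative coefficients we put
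$$[w]=\sum_\tau z_\tau y^{2n+2}w(y)\in T,\qquad n_w=n+2+\deg w,$$
$$\ell_j(\pi,w)=3^{-j}\Big(\sqrt{1+w(t_j(\pi))/M}-1\Big),$$
with the convention $\deg 0=0$.

**Proposition 6** *Assume that $h\in Q(\pi)$, and that either $\pi\notin E$ or $\sum_j\ell_j(\pi,w)>1$. Then $h+[w]$ is $n_w$-approximable at $\pi$.*

PROOF. We work over $\pi$ and fix $\eta>0$. There are numbers $1=u_0\ge u_1\ge\dots\ge u_l=0$ such that
$$u_j-u_{j+1}\le\ell_j(\pi,w)\quad\text{whenever }(\pi,x^j)\in\Omega_{\tau_j}.$$
Indeed, if $\pi\notin E$, the whole decrease can be placed at a step where $(\pi,x^j)\notin\Omega_{\tau_j}$.

*A finite tree.* Let $\Gamma\subset S$ be the set of points obtained from $x^l$ by applying at most $l$ of the maps $\Phi_d^{-1}$. A point $o\in\Gamma$ has *level* $j$ if $\varepsilon(o)=3^{-j}$. If $j<l$, it lies in exactly one $S_d$. We then give it the type $(j\bmod2,d)$ and the successor $o^+=\Phi_d(o)$.

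Let $\Psi_o$ be the composite of the maps leading from $o$ to $x^l$. Put $u(o)=u_j$, where $x^j$ is the first of the points $x^0,\dots,x^l$ met on the way. Thus $u(o)=u(o^+)$ unless $o$ is one of the $x^j$.

Let $\mathcal R$ consist of the rays $x=o$ of type $\tau$, for all $o\in\Gamma$ of type $\tau$ with $(\pi,o)\in\Omega_\tau$. Take an $\mathcal R$-representation $(P,p)$ as in Proposition 5 (ii), with entries independent of the variables $\pi$.

We may assume that $p$ has degree at most $n$ in $y$ on each sheet $\tau$. To arrange this, divide by $\Delta$, which is monic in $y$, and delete from the quotient the terms of degree greater than $n-2$. This changes $p$ by a multiple of $z_\tau$ which vanishes on the rays of $\mathcal R$.

For a vector $G$ of polynomials of degree at most $n-2$ in $y$, put
$$\Theta_\tau(G)=h_\tau-2P^0\cdot G-\Delta|G|^2 .$$
On the sheet $\tau$ we have $\Delta\Theta_\tau(G)=h-|P^0+\Delta G|^2$. So on each ray of $\mathcal R$, some $G$ satisfies $\Theta_\tau(G)\ge|p|^2$. On any other ray over $\pi$, some $G$ satisfies $\Theta_\tau(G)\ge0$: apply Proposition 5 (ii) to that ray and discard the additional entries.

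*A cut-off function.* Let $\chi:\mathbb R^D\to[0,1]$ be continuous, equal to $1$ at $x^l$, and supported near $x^l$. For $i=0,1$ let $U^i$ be the sum of the functions $u(o)\,\chi\circ\Psi_o$ over the points $o\in\Gamma$ whose level has parity $i$. Let $\tilde u$ be given by (3), with the continuous functions $U^i/\varepsilon$ in place of $N^i$.

If the support of $\chi$ is small enough, then $U^0(\theta)=1$, and for $\tau=(i,d)$ and $x\in S_d$ we have
$$\tilde u=\sum_{o\text{ of type }\tau}\chi(\Psi_ox)\Big(u(o)+y\,\frac{u(o^+)-u(o)}{\varepsilon(x)}\Big). \tag{4}$$
Indeed, the terms of $U^i$ belonging to other types vanish on $S_d$, and $u(x^l)=0$. Each point of positive level has one predecessor in $S_d$. The points of level $0$ are at positive distance from $\Phi_d(S_d)$. The terms of (4) have disjoint supports, as close as we wish to the points $o$. On the ray of type $\infty$ we have $\tilde u=0$.

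We claim that, if the support of $\chi$ is small enough, then on every ray over $\pi$ some $G$ satisfies
$$\Theta_\tau(G)+y^{2n+2}w(y)+\eta y^{2n_w-2}-\tilde u^2|p|^2\ge0. \tag{5}$$
Consider first a ray $x=o$ of $\mathcal R$. If $o=x^j$, put $\kappa=3^j\ell_j(\pi,w)$. The square of the bracket in (4) is then at most
$$(1+\kappa y)^2\le1+(2\kappa+\kappa^2)y^2\le1+y^2w(y)/M .$$
For the other points $o$ it is at most $1$. By (2), $|p|^2\le My^{2n}$ on the ray. Hence (5) holds there with the bracket in place of $\tilde u$, and with margin $\eta y^{2n_w-2}$.

All terms have degree at most $2n_w-2$ in $y$, and $t_\tau$ is continuous near $o$. So the same inequality holds, with the same $G$, on all rays of type $\tau$ with $x$ near $o$. This neighbourhood does not depend on $\chi$. If instead $(\pi,o)\notin\Omega_\tau$, there is no ray of type $\tau$ with $x$ near $o$. We choose $\chi$ so that the terms of (4) are supported in these neighbourhoods. Since $0\le\chi\le1$, and $\tilde u=0$ on all remaining rays, the claim follows.

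*Patching.* Approximate the $U^i/\varepsilon$ uniformly on $S$ by polynomials $N^i$ with $N^0(\theta)=1$. Then (3) gives $u\in A$, equal to $1$ on the axis. We can arrange that the coefficients in $y$ of $(u^2-\tilde u^2)|p|^2$ are less than $\eta$ in absolute value on every $\Omega_\tau$.

Fix $\tau$ and let $K=\{x:(\pi,x)\in\Omega_\tau\}$. By (F2), at each $x\in K$ the left side of (5) is the value of an element of $T_\tau$ of degree at most $2n_w-2$ in $y$. With $G$ kept fixed, the coefficients of the two differ by less than $\eta$ on a neighbourhood of $x$.

Take a finite cover of $K$ by such neighbourhoods, with vectors $G_i$, and a polynomial partition of unity $(\lambda_i)$. For $G_\tau=\sum\lambda_iG_i$ we have
$$\Theta_\tau(G_\tau)=\sum_i\lambda_i\Theta_\tau(G_i)+\Delta\sum_{i<i'}\lambda_i\lambda_{i'}|G_i-G_{i'}|^2 ,$$
and the last term belongs to $T_\tau$. For a suitable partition, the coefficients of
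$$r_\tau=\Theta_\tau(G_\tau)+y^{2n+2}w(y)-u^2|p|^2$$
are therefore within $4\eta$, on $K$, of those of an element of $T_\tau$ of degree at most $2n_w-2$ in $y$.

Finally, put $\widetilde P=P^0+\zeta P^1+\sum z_\tau G_\tau$, where $P^1$ is the axis component of $P$. Over $\pi$ we have
$$h+[w]=|\widetilde P|^2+g|up|^2+\sum_\tau z_\tau r_\tau ,$$
as one checks on each sheet and on the axis. The first two terms on the right belong to $T\cap B_{n_w}$. Since $\eta$ is arbitrary, the proof is complete. $\square$

**Proposition 7** *For $n\ge1$ and $\alpha\le\beta$ there is $q\in A$ with the following property. Let $Y\subset J$ be compact and disjoint from $Z_\alpha\times[0,1]$. Let $h\in B_n$ belong to $Q(\pi)$ for all $\pi\in Y$ and be $n$-approximable at all $\pi\notin Y$. Then $h+\eta q\in T^\alpha$ for all $\eta>0$.*

PROOF. For $w$ with nonnegative coefficients, let $K(w)$ be the set of $\sigma$ such that $\sum_j\ell_j(\pi,w)\le1$ for some $\pi=(s,\sigma)\in Y\cap E$. This set is compact, because the sum is lower semi-continuous in $\pi$. By the definition of $E$, it is contained in $[1,\omega^\alpha]$. It decreases when the coefficients of $w$ increase. By Proposition 2 (ii), it omits $\sigma_i$ as soon as $y^{2i}$ has a positive coefficient in $w$.

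We prove by induction on $\delta$ that, if all points of $K(w)$ have rank less than $\delta$, then
$$h+[w]+\eta q_{n_w}\in T^\delta\quad\text{for all }\eta>0 .$$
If $K(w)$ is empty, this follows from Propositions 6 and 4. Otherwise, by compactness, the ranks in $K(w)$ have a maximum $\delta'<\delta$, attained at finitely many points $\sigma_i$. Let $w'$ be the sum of the corresponding monomials $y^{2i}$. For every $\eta'>0$, all ranks in $K(w+\eta'w')$ are less than $\delta'$. Hence
$$h+[w]+\eta'\big([w']+q_{n_{w+w'}}\big)\in T^{\delta'} .$$
Letting $\eta'\to0$ gives $h+[w]\in T^{\delta'+1}\subset T^\delta$. This completes the induction.

Now write $\omega^\alpha=\sigma_i$. All ranks in $K(\eta y^{2i})$ are less than $\alpha$. So $q=[y^{2i}]+q_{n+2+2i}$ has the required property, and it depends on neither $h$ nor $Y$. $\square$

## 4 Prescribed convex extensions

We now combine the two estimates. Recall that the ring $\mathcal P$, the quadratic polynomial $f$, and the number and degrees of the generators of $T(\theta)$ depend only on $m$.

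**Theorem 8** *Let $(Z_\alpha)_{\alpha<\omega_1}$ be a non-increasing family of closed subsets of $[0,1]^m$. There is $\theta$ such that $T=T(\theta)$ has the following properties for every $\alpha<\omega_1$.*

*(i) For $a\in\mathbb R[s]$, we have $f+a\in T^{\alpha+1}$ iff $a\ge0$ on $Z_\alpha$ and $a\ge-1$ on $[0,1]^m$.*

*(ii) If $Z_\alpha=\emptyset$, then $T^{\alpha+1}=\overline T$.*

PROOF. Take $\theta$ as at the end of Section 2. Suppose $f+a\in T^{\alpha+1}$. Then $a\ge0$ on $Z_\alpha$ by Proposition 3. The elements of $\overline T$ are nonnegative on the free sheet, where $f=1$, so $a\ge-1$ on $[0,1]^m$.

For the remaining assertions we may assume $\alpha\le\beta$. Let $a$ satisfy both inequalities. For $\eta>0$ put
$$h=f+a+\eta\in B_1,\qquad Y=\{(s,\sigma)\in J:a(s)\le-\eta\}.$$
By Proposition 5 (iii), $h\in Q(\pi)$ for all $\pi$. Over any $\pi\notin Y$, the element $h$ is $f$ plus a positive constant, so it is $1$-approximable there. Proposition 7 gives $f+a+\eta(1+q)\in T^\alpha$, with $q$ independent of $\eta$. Hence $f+a\in T^{\alpha+1}$.

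If $Z_\alpha=\emptyset$ and $h\in\overline T$, Proposition 5 (i) allows us to apply Proposition 7 with $Y=J$. We obtain $h\in T^{\alpha+1}$. $\square$

**Theorem 9** *Let $k\ge1$ and $m=k+2$. There are a variable $e$ of $\mathcal P$, which belongs to every $T(\theta)$, and an affine map $\xi\mapsto f_\xi$ from $\mathbb R^k$ to the quadratic polynomials of $\mathcal P$, with the following property.*

*For every non-increasing family $(\varphi_\alpha)_{\alpha<\omega_1}$ of lower semi-continuous convex functions from $[0,1]^k$ to $[0,+\infty]$, there is $\theta$ such that the iterated extensions of $F(p)=\inf\{\lambda:p+\lambda e\in T(\theta)\}$ never take the value $-\infty$ and satisfy*
$$F_{\alpha+1}(f_\xi)=\varphi_\alpha(\xi)\qquad(\alpha<\omega_1,\ \xi\in[0,1]^k).$$

PROOF. Write $s=(s_0,\dots,s_k,e)$ and put
$$\Lambda_s(\xi)=\frac1{k+1}\Big(2s_0-1+\sum_{i=1}^k(2s_i-1)\xi_i\Big),\qquad f_\xi=f-\Lambda_s(\xi).$$
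Then $|\Lambda_s(\xi)|\le1$ for $s\in[0,1]^m$ and $\xi\in[0,1]^k$. Apply Theorem 8 to the non-increasing family of closed sets
$$Z_\alpha=\{s\in[0,1]^m:\Lambda_s(\xi)\le\lambda e\text{ for all }(\xi,\lambda)\in\operatorname{epi}\varphi_\alpha\}.$$

If $(\xi,\lambda)\in\operatorname{epi}\varphi_\alpha$, then $\lambda\ge0$. So the polynomial $a=\lambda e-\Lambda_s(\xi)$ satisfies both conditions of Theorem 8 (i).

If $(\xi,\lambda)\notin\operatorname{epi}\varphi_\alpha$, separate this point strictly from the closed convex epigraph. After multiplication by a small positive number, the separating inequality gives $s\in Z_\alpha$ with $a(s)<0$.

Hence $f_\xi+\lambda e\in T^{\alpha+1}$ iff $\lambda\ge\varphi_\alpha(\xi)$. We conclude by Proposition 1, taking as linear form the evaluation at a point of the free sheet where $e=1$. $\square$

At limit stages, $F_\alpha$ is the infimum of the earlier functions. Theorem 9 therefore determines the whole process on the polynomials $f_\xi$, $\xi\in[0,1]^k$, from the first step on. For instance, the values there can stay unchanged for any countable number of steps and then drop to any smaller nonnegative lower semi-continuous convex function. A constant family shows that the final function need not be semialgebraic.

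**Theorem 10** *There is a polynomial ring in finitely many variables in which every countable successor ordinal is the order of a finitely generated preordering. The number and the degrees of the generators can be bounded independently of the ordinal.*

PROOF. Let $m=1$ and $\alpha<\omega_1$. Take $Z_{\alpha'}=[0,1]$ for $\alpha'<\alpha$, and $Z_{\alpha'}=\emptyset$ otherwise. By Theorem 8, $T^{\alpha+1}=\overline T$ and this cone contains $f-1$. By Proposition 3, $f-1\notin T^\alpha$. So $T$ has order $\alpha+1$. $\square$

When the constraints define a compact set, the order is at most $1$ by (F1). Netzer [6] answered a question of Kuhlmann, Marshall and Schwartz [5] by finding a finitely generated preordering with $T^1\ne\overline T$. Cimprič, Marshall and Netzer [3] asked when the sequence $(T^\alpha)$ terminates. They constructed convex cones of every finite order, and noted that for quadratic modules and preorderings little was known beyond Netzer's example.

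Theorem 10 leaves open whether a limit ordinal can be the order of a finitely generated preordering. Its statement parallels Ostrovskii's theorem [7] on weak\* derived sets of arbitrary convex sets in duals of nonreflexive Banach spaces.

Some of the tools come from earlier work. The compactness argument in Proposition 5 is the stability argument of Powers and Scheiderer [9]. Patching representations over bounded variables is used in [5] and [6]. Sums of squares on glued curves were studied by Plaumann [8].

## References

[1] N. I. Akhiezer: *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver and Boyd, Edinburgh, 1965.

[2] L. Barbet: *Convex Extensions of Convex Functions by Sequential Processes*, Monografías del Seminario Matemático García de Galdeano, 2003, Vol. 27, pp. 105–112.

[3] J. Cimprič, M. Marshall, T. Netzer: *Closures of quadratic modules*, Israel J. Math., 2011, Vol. 183; arXiv:0904.1468.

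[4] V. Klee: *Iteration of the "lin" operation for convex sets*, Math. Scand., 1956, Vol. 4, pp. 231–238.

[5] S. Kuhlmann, M. Marshall, N. Schwartz: *Positivity, sums of squares and the multi-dimensional moment problem II*, Adv. Geom., 2005, Vol. 5, pp. 583–606.

[6] T. Netzer: *Positive polynomials and sequential closures of quadratic modules*, Trans. Amer. Math. Soc., 2010, Vol. 362; arXiv:0807.3257.

[7] M. I. Ostrovskii: *Weak\* closures and derived sets for convex sets in dual Banach spaces*, arXiv:2112.04670.

[8] D. Plaumann: *Sums of squares on reducible real curves*, Math. Z., 2010, Vol. 265, pp. 777–797.

[9] V. Powers, C. Scheiderer: *The moment problem for non-compact semialgebraic sets*, Adv. Geom., 2001, Vol. 1, pp. 71–88.

[10] K. Schmüdgen: *The K-moment problem for compact semi-algebraic sets*, Math. Ann., 1991, Vol. 289, pp. 203–206.
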